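# Anytime POMDP Planning with Polylogarithmically Many Belief Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based planners for partially observable Markov decision processes (POMDPs) store a finite set of α-vectors, each attached to a belief. The known general bounds on the size of this set are powers of the effective horizon $H=1/(1-\gamma)$. This paper shows that the size is governed by a different quantity: how precisely a good policy needs to know its probabilities. Suppose that a policy secures value $v$ even when an adversary changes every probability by a relative amount $\eta$. Then, in every POMDP with $n$ states, $(n\eta^{-1}\log(2H/\epsilon))^{O(n)}$ vectors secure $v-\epsilon$. Conversely, every $k$-node controller tolerates relative errors of order $\epsilon/(nk)$. For bounded $n$, the required size and the required precision are therefore polynomially equivalent, up to powers of $\log H$. The vectors can be computed in time polynomial in their number and the input length, with $\gamma$ written in binary. For bounded $n$ this gives an anytime planner that matches the best $k$-node controller within $\epsilon$ in polynomial time, and a fully polynomial approximation scheme for blind and search POMDPs.

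## 1. Introduction

Planning under partial observability faces two obstacles. The curse of dimensionality is that beliefs have one coordinate per state. The curse of history is that the number of plans grows exponentially with the horizon.

Pineau, Gordon and Thrun (2006) introduced Point-Based Value Iteration (PBVI) to attack the second obstacle. They asked how many belief points a planner should keep, and which ones. For rewards normalized to total at most one, their bound guarantees error $\epsilon$ with on the order of $(H/\epsilon)^{n-1}$ points. Such a bound is exponential in the number of digits of the discount factor, even when there are only a few states.

We show that long horizons are cheap, and that the cost comes from reliance on fine numerical detail. Let $U_\eta$ be the best value that can be guaranteed when probabilities are accurate only to a factor $1\pm\eta$. Let $V^{(k)}$ be the best value that $k$ α-vectors can certify. Our results are the following.

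- **Few points suffice.** In every POMDP, $V^{(m)}\ge U_\eta-\epsilon$ for $m=(n\eta^{-1}\log(2H/\epsilon))^{O(n)}$. One set of vectors works at all beliefs. No mixing, observability or reachability assumption is made.
- **The condition is necessary.** In every POMDP, $U_\eta\ge V^{(k)}-2nk\eta$.
- **Anytime performance.** For fixed $n$, a single algorithm comes within $\epsilon$ of $V^{(k)}$ after time polynomial in $k$, $1/\epsilon$ and the input length, for every $k$.
- **Optimality in search problems.** For blind POMDPs, and for search problems of the Tag type, the algorithm approximates the optimal value itself in polynomial time when $n$ is fixed.
- **Tightness.** The exponents of both $\log H$ and $1/\eta$ must grow linearly with $n$. In general $U_\eta$ cannot be replaced by the optimal value.

Section 2 defines the two benchmarks. Section 3 gives the algorithm and the main theorems. They rest on a geometric lemma, proved in Section 4 together with the lower bounds. Section 5 discusses earlier work, and Section 6 treats applications.

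## 2. Review of POMDPs

### 2.1 Basic Terminology

A POMDP has finite sets of states $S$, actions $A$ and observations $Z$, with $n=|S|$. Action $a$ in state $s$ earns $R(s,a)\in[0,1]$ and produces $(s',z)$ with probability $P(s',z\mid s,a)$. The discount factor is $\gamma<1$, and $H=1/(1-\gamma)$.

We multiply all values by $1-\gamma$. A value is then a probability of winning: at each step the run stops with probability $1-\gamma$, and on stopping it is won with probability $R(s,a)$.

For a function $V$ on the belief simplex $\Delta$, the backup is
$$(\mathcal BV)(b)=\max_a\Big[(1-\gamma)\sum_s b(s)R(s,a)+\gamma\sum_z\Pr(z\mid b,a)\,V(b^{a,z})\Big],$$
where $b^{a,z}$ is the updated belief. Its fixed point is the optimal value $V^*$. Throughout, $0<\eta,\epsilon\le 1/2$.

### 2.2 Controllers and Closed Sets

A *policy* consists of a countable set of nodes $q$, action probabilities $\pi(a\mid q)$, and finitely supported update probabilities $\pi(q'\mid q,a,z)$. Nodes may record the whole history. A policy with finitely many nodes is a *controller*.

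For a finite set $\Gamma\subset\mathbb R^n$, write $V_\Gamma(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$. Then $\mathcal BV_\Gamma$ is the upper envelope of the vectors
$$s\mapsto(1-\gamma)R(s,a)+\gamma\sum_{s',z}P(s',z\mid s,a)\,\alpha_z(s'),\qquad a\in A,\ \alpha_z\in\Gamma. \tag{1}$$
Call $\Gamma$ *closed* if $V_\Gamma\le\mathcal BV_\Gamma$. This is the uniform improvability of Zhang and Zhang (2001). Any fixed point of the PBVI backup on $k$ beliefs is a closed set of at most $k$ vectors.

By the minimax theorem, each vector in a closed set is dominated by a convex combination of vectors (1). Reading these combinations as lotteries gives a controller with one node per vector. Iterating the domination shows that its value is at least $V_\Gamma$. Conversely, the value vectors of a controller form a closed set. Thus
$$V^{(k)}(b)=\sup\{V_\Gamma(b):\Gamma\text{ closed},\ |\Gamma|\le k\}$$
is also the best value of a $k$-node stochastic controller.

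### 2.3 Robust Value

A policy defines a Markov chain with kernel $K$. Its configurations are the pairs $x=(q,s)$, together with *won* and *lost*. A probability distribution $K'(x,\cdot)$ is *admissible* if
$$(1-\eta)K(x,\cdot)\le K'(x,\cdot)\le(1+\eta)K(x,\cdot).$$
Let $u$ be the bounded solution of
$$u(x)=\min_{K'\text{ admissible}}\sum_{x'}K'(x,x')u(x'),\qquad u(\text{won})=1,\quad u(\text{lost})=0. \tag{2}$$
Every admissible row stops with probability at least $(1-\eta)/H$. So (2) is a monotone contraction, and $u$ is the probability of winning under the minimizing rows.

Write $u_q=u(q,\cdot)\in[0,1]^n$. The *robust value* is
$$U_\eta(b)=\sup_{\text{policies}}\ \sup_q\ u_q\cdot b.$$
The adversary may use different errors in different configurations, and may also perturb the policy's own lotteries. Against a deterministic policy, only the model is perturbed.

Call $\psi:[0,1]\to[0,1]$ a *rescaling* if it fixes $0$ and $1$ and $\psi-\mathrm{id}$ is $(\eta/3)$-Lipschitz. Rescalings act on vectors coordinatewise. The next lemma is the only consequence of robustness that the size bound uses.

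**Lemma 1.** *For every policy, every rescaling $\psi$ and every $x=(q,s)$,*
$$\psi(u(x))\le\sum_{x'}K(x,x')\,\psi(u(x')).$$

**Proof:** Draw $x'$ from $K(x,\cdot)$ and put $Y=u(x')-u(x)$. Since $K$ is admissible, $\mathbb EY\ge0$. Multiplying $K(x,x')$ by $1-\frac\eta2(\operatorname{sgn}Y-\mathbb E\operatorname{sgn}Y)$ gives another admissible row. Hence
$$0\le\Big(1+\frac\eta2\Big)\mathbb EY-\frac\eta2\,\mathbb E|Y|,$$
so $\mathbb EY\ge\frac\eta3\mathbb E|Y|$. Finally, $\psi(u(x'))-\psi(u(x))\ge Y-\frac\eta3|Y|$. ∎

## 3. Anytime Template Value Iteration

### 3.1 The Algorithm

PBVI fixes beliefs and lets the vectors adapt. We fix the vectors, up to additive constants, and let the beliefs adapt.

Let $G\subset[0,1]^n$ be a finite set of *templates* containing the all-ones vector $\mathbf 1$. Given *offsets* $d\in\mathbb R^G$, put
$$\Gamma_d=\{g-d(g)\mathbf 1:g\in G\},\qquad V_d=V_{\Gamma_d},\qquad(\Phi d)(g)=\max_{b\in\Delta}\big[g\cdot b-(\mathcal BV_d)(b)\big].$$
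Table 1 iterates $\Phi$. Line 5 selects one belief point per template by linear programming. Line 6 is a point-based backup at that belief.

```
Γ = TEMPLATE-VI(G, T)                              1
   d(g) = 1 for all g in G                         2
   For T iterations                                3
      For each template g in G                     4
         b_g   = argmax_b [ g·b − (B V_d)(b) ]     5
         d'(g) = g·b_g − (B V_d)(b_g)              6
      d = d'                                       7
   Return Γ_d                                      8
```
*Table 1: Template value iteration.*

**Lemma 2.** *The map $\Phi$ has a unique fixed point $d^*$, and $\Gamma_{d^*}$ is closed. If $V_d\le\mathcal BV_d+t$ with $t\ge0$, then $\Gamma_{d+Ht}$ is closed and $d^*\le d+Ht$. Every iterate of Table 1 is closed, and the last is within $2\gamma^T$ of $d^*$.*

**Proof:** The map $\Phi$ is monotone and satisfies $\Phi(d+t)=\Phi d+\gamma t$, so it is a $\gamma$-contraction. By definition, $V_d\le\mathcal BV_d+t$ is equivalent to $\Phi d\le d+t$. In that case $\Phi(d+Ht)\le d+Ht$, so the iterates starting at $d+Ht$ are closed and decrease to $d^*$.

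The initial offsets $d=1$ give $V_d=0$, which is closed. Also $d^*\ge-1$, because $V_{d^*}\le V^*\le1$. ∎

### 3.2 The Number of Belief Points

The following lemma makes no reference to a POMDP. It says that any set of vectors, once enlarged by suitable rescalings, has an upper envelope with very few pieces, up to a tiny error.

**Lemma 3.** *Let $\delta\le1/2$ be a power of two. There are a template set $G$ of size $(n\eta^{-1}\log(2/\delta))^{O(n)}$, rescalings $\psi_c$ and prices $p(c)\ge0$, all depending only on $n,\eta,\delta$, with the following properties.*

1. *$\psi_0\ge\mathrm{id}$ and $p(0)=0$.*
2. *For every nonempty $\mathcal A\subseteq(\delta\mathbb Z\cap[0,1])^n$, the function*
$$W(b)=\max_{\alpha\in\mathcal A,\ c}\big[\psi_c(\alpha)\cdot b-p(c)\big] \tag{3}$$
*satisfies $W-2\delta\le V_d\le W$ for some offsets $d$.*

The proof is in Section 4.

**Theorem 3.1.** *There is a set $G$ of $(n\eta^{-1}\log(2H/\epsilon))^{O(n)}$ templates such that, in every POMDP with $n$ states and effective horizon $H$,*
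$$V_{d^*}(b)\ge U_\eta(b)-\epsilon/2\qquad\text{for all }b\in\Delta.$$
*After $\lceil H\ln(4/\epsilon)\rceil$ iterations, Table 1 returns a closed set $\Gamma$ with $V_\Gamma\ge U_\eta-\epsilon$.*

**Proof:** Let $\delta$ be the largest power of two not exceeding $\epsilon/(14H)$. Let $\bar u_q$ be $u_q$ rounded down to multiples of $\delta$. Apply Lemma 3 to the set $\mathcal A$ of all $\bar u_q$, over all nodes of all policies. Taking $c=0$ in (3) gives $W\ge U_\eta-\delta$.

Fix a policy, a node $q$ and a parameter $c$. Rescalings are increasing, so Lemma 1 gives
$$\psi_c(\bar u_q)\cdot b\le\sum_a\pi(a\mid q)\Big[(1-\gamma)R(\cdot,a)\cdot b+\gamma\sum_{z,q'}\Pr(z\mid b,a)\,\pi(q'\mid q,a,z)\;\psi_c(u_{q'})\cdot b^{a,z}\Big].$$
Rescalings are also 2-Lipschitz, so $\psi_c(u_{q'})\cdot b'\le W(b')+p(c)+2\delta$ for every belief $b'$. Substitute this, subtract $p(c)\ge\gamma p(c)$, and maximize over $q$ and $c$. The result is $W\le\mathcal BW+2\delta$.

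With the offsets from Lemma 3,
$$V_d\le W\le\mathcal BW+2\delta\le\mathcal BV_d+4\delta.$$
Lemma 2 now gives
$$V_{d^*}\ge V_d-4H\delta\ge U_\eta-7H\delta\ge U_\eta-\epsilon/2.$$
The last claim also follows from Lemma 2. ∎

The converse is a form of the classical fact that a small Markov chain is insensitive to relative errors (O'Cinneide, 1993).

**Theorem 3.2.** *In every POMDP, $U_\eta\ge V^{(k)}-2nk\eta$.*

**Proof:** Assume $2nk\eta\le1$, since otherwise the claim is trivial. Fix a $k$-node controller, and let $v(x)$ be its unperturbed probability of winning from $x$. Define
$$f(y)=y+2\eta\sum_{q,s}\big(|y-v(q,s)|-1\big).$$
This function is 2-Lipschitz, and $y-2nk\eta\le f(y)\le y$ on $[0,1]$.

Under $K(x,\cdot)$, the increment $Y=v(x')-v(x)$ has mean zero. The summand indexed by $x$ increases by $|Y|$, and the other summands are convex. So the expected increment of $f\circ v$ is at least $2\eta\,\mathbb E|Y|$. An admissible perturbation changes this expectation by at most $\eta\cdot2\,\mathbb E|Y|$.

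Thus $f\circ v$ is a subsolution of (2), and $u\ge f\circ v\ge v-2nk\eta$. ∎

Together, the theorems characterize the size of a solution. A value that survives relative errors $\eta$ needs only $(\eta^{-1}\log(2H/\epsilon))^{O(n)}$ vectors, for fixed $n$ and up to a loss $\epsilon$. A value attained with $k$ vectors survives relative errors $\epsilon/(2nk)$, with the same loss.

### 3.3 Running Time

Table 1 still makes about $H$ passes. We remove this factor using a recent result, which is needed only for the running times from here on.

**Game theorem** (Asadi, Chatterjee, Ibsen-Jensen & Totzke, 2026, Theorem 1.1). *The values of a finite zero-sum concurrent stochastic game with mean payoff and rational data can be approximated within $t$ in deterministic time polynomial in the input length and $\log(1/t)$.*

Let $\Lambda$ be the bit length of the POMDP, including $\gamma$. Round $\eta$ and $\epsilon$ down to powers of two.

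**Theorem 3.3.** *A closed set $\Gamma$ with $V_\Gamma\ge U_\eta-\epsilon$ and $|\Gamma|\le(n\eta^{-1}\log(2|Z|H/\epsilon))^{O(n)}$ can be computed in time $(\Lambda\eta^{-1}\log(2/\epsilon))^{O(n)}$.*

**Proof:** *Step 1: observed modes.* Allow the model, including the discount, to depend on a finite *mode* that is updated deterministically from actions and observations. Keep one offset for each pair of a mode and a template, and let $1/H$ be a lower bound on the stopping probabilities.

Lemma 1 is unchanged. Lemma 2 needs only monotonicity and $\Phi(d+t)\le\Phi d+(1-1/H)t$ for $t\ge0$. The proof of Theorem 3.1 applies with one set $\mathcal A$ per mode, because $G$, $\psi_c$ and $p$ do not depend on $\mathcal A$.

*Step 2: binary observations.* Split each step into $r=\max(1,\lceil\log_2|Z|\rceil)$ substeps. The action is chosen in the first. Each substep emits the next bit of $z$, drawn from its conditional distribution given $s$, $a$ and the earlier bits. The last substep also draws $s'$. The mode records $a$ and the bits seen so far, and then returns to a base mode.

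Divide the unconditional stopping probability $1/H$ equally among the substeps. The new model has $O(|A||Z|)$ modes and horizon $H'=rH$.

Use accuracy $\eta'=\eta/(2r)$ in the new model. Perturbing all $r$ substeps by $\eta'$ perturbs a whole step by at most $\eta$. So the new robust value at the base mode is at least $U_\eta$. The $r$ substep backups compose to $\mathcal B$. So the base-mode vectors of a closed solution form a closed set for the original POMDP.

*Step 3: the offsets are game values.* Suppressing modes, $(\Phi d)(g)$ equals
$$\max_b\ \min_{a,g_0,g_1}\ \sum_sb(s)\Big[g(s)-(1-\gamma)R(s,a)-\gamma\sum_{s',z}P(s',z\mid s,a)\big(g_z(s')-d(g_z)\big)\Big].$$
This is the operator of a stochastic game in the sense of Shapley (1953). At position $g$, one player chooses $s$ while the other chooses $(a,g_0,g_1)$. The stage payoff is the bracket with $d=0$. With probability $\gamma$, play continues at $g_z$. The size of the game is polynomial in $|G|$ and $\Lambda$.

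To obtain a mean-payoff game, let stopping lead to an absorbing position that pays the last stage payoff divided by the stopping probability. Expected mean payoff then equals the original expected total payoff.

The game theorem yields $d$ within $t=\epsilon/(6H')$ of $d^*$. Then $\Phi d\le d+2t$, so the offsets $d+2H't$ are closed. They exceed $d^*$ by at most $\epsilon/2$. ∎

**Corollary 3.4.** *Run this algorithm with $\eta=1/2,1/4,\dots$ and keep the union of the outputs. For every $k$, after time $(\Lambda k/\epsilon)^{O(n)}$ the union is a closed set with $V_\Gamma\ge V^{(k)}-2\epsilon$ at all beliefs.*

**Proof:** A union of closed sets is closed. Apply Theorem 3.2 at the first stage with $\eta\le\epsilon/(2nk)$. ∎

## 4. Template Selection

This section proves Lemma 3. Each rescaling has two parts. A sawtooth rewards coordinates that lie at dyadic numbers, and a family of bumps lets any cluster of coordinates slide for a small price. At a maximum of (3), every cluster must then sit near a dyadic number of its own scale. Few vectors have this property.

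### 4.1 Construction

Let $D=\kappa\lceil\log_2(2n/\eta\delta)\rceil$, where $\kappa$ is a large absolute integer. Put
$$\lambda=\frac{\eta}{12D},\qquad w=\frac{\lambda}{2D},\qquad M=\frac{288D(n+1)}{h},$$
where $h$ is the power of two in $(\lambda w/8,\lambda w/4]$. Since $h$ is of order $\eta^2/D^3$, a sufficiently large $\kappa$ ensures
$$\frac{h\delta}{4}\ge2^{1-D},\qquad\frac{w\delta^2}{8n}\ge e^{1-D}. \tag{4}$$

**The sawtooth.** Define a variant of the truncated Takagi function,
$$\chi(y)=y+\lambda\sum_{j=0}^{D-1}\big[\min(y,1-y)-\operatorname{dist}(y,2^{-j}\mathbb Z)\big].$$
It fixes $0$ and $1$, satisfies $\chi\ge\mathrm{id}$, and $\chi-\mathrm{id}$ is $2\lambda D$-Lipschitz.

Let $\ell=2^{-i}$ with $1\le i\le D-1$, and let $r=\operatorname{dist}(y,\ell\mathbb Z)$. Let $\xi$ be the mean-zero shift that moves $y$ to one of its two neighbors in $\ell\mathbb Z$, with $\xi=0$ if $r=0$. Then
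$$|\xi|\le\ell,\qquad\mathbb E\xi^2\le\ell r,\qquad\mathbb E\chi(y+\xi)-\chi(y)\ge\lambda r. \tag{5}$$
For the last inequality, $\min(y,1-y)$ and the distances with $j<i$ are affine between the two neighbors. The distances with $j\ge i$ vanish after the shift.

**The bumps.** For a power of two $\sigma\in[\delta/4,1/4]$ and an integer $i$, let
$$\beta_{\sigma,i}(y)=\max\{0,\min\{\sigma,\ 3\sigma-|y-i\sigma|\}\}.$$
This equals $\sigma$ within distance $2\sigma$ of $i\sigma$, and vanishes at distance $3\sigma$ or more. Let $\mathcal I$ index the bumps supported in $[0,1]$. For $c\in[0,\lambda]^{\mathcal I}$, put
$$\phi_c=\mathrm{id}+\sum_{I\in\mathcal I}c_I\beta_I,\qquad\psi_c=\chi\circ\phi_c,\qquad p(c)=e^{-D}\sum_{I\in\mathcal I}\big(e^{c_I/w}-1\big).$$

There are at most $D$ scales. At each scale and almost every point, at most one bump rises and at most one falls. So $\phi_c-\mathrm{id}$ is $\lambda D$-Lipschitz. It follows that $\psi_c$ fixes $0$ and $1$ and has slopes between $(1-\eta/6)(1-\eta/12)$ and $(1+\eta/6)(1+\eta/12)$. Thus $\psi_c$ is a rescaling. Property 1 holds because $\psi_0=\chi$.

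**The templates.** Call $y\in[0,1]^n$ *short* if all its coordinates occur in a sequence $a_0=0,a_1,\dots,a_{2n+2}$ of the following kind. Each term after the first is a multiple of some $\ell\in\{1,2^{-1},\dots,2^{1-D}\}$ and lies within $M\ell$ of an earlier term.

Let $G=\{\chi(y):y\text{ short}\}$. It contains $\mathbf 1$, can be enumerated directly, and has size at most
$$\big[(2n+2)D(2M+1)\big]^{2n+2}(2n+3)^n=\big(n\eta^{-1}\log(2/\delta)\big)^{O(n)}.$$

### 4.2 Maximizers Are Short

**Lemma 4.** *Suppose $b(s)\ge\delta/n$ for all $s$, and let $(\alpha,c)$ attain the maximum in (3). Then $\phi_c(\alpha)$ is short.*

**Proof:** Let $X=\{0,1\}\cup\{\alpha(s):s\in S\}$. Split $X$ at a largest gap between consecutive points, and recurse on both parts. This gives a binary tree of *clusters*, with singleton leaves and at most $2n+2$ clusters besides the root.

Let $\rho_C$ be the diameter of cluster $C$. If $C$ has parent $C'$, let $\omega_C$ be the gap at which $C'$ was split. Then $\omega_C\ge\delta$ and $\rho_{C'}\le(n+1)\omega_C$. Earlier splits used gaps at least as large, so $C$ is at distance at least $\omega_C$ from $X\setminus C$. Let $\sigma_C$ be the power of two in $(\omega_C/8,\omega_C/4]$, and put $\ell_C=h\sigma_C$. By (4), $\ell_C\ge2^{1-D}$.

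*Claim.* Every cluster other than the root has an *anchor* $a_C\in\ell_C\mathbb Z$ with
$$|\phi_c(v)-a_C|\le18D\rho_C\qquad\text{for all }v\in C. \tag{6}$$

The claim implies the lemma. Give the root the anchor $0$, which satisfies (6). For a child $C$ of $C'$, applying (6) twice at a point of $C$ gives
$$|a_C-a_{C'}|\le36D\rho_{C'}\le288D(n+1)\sigma_C=M\ell_C.$$
For a leaf $\{v\}$, the anchor is exactly $\phi_c(v)$. Listing the anchors from the root down, and padding with zeros, shows that $\phi_c(\alpha)$ is short.

To prove the claim, fix $C$ and drop its subscript. Recall that $\phi_c$ is 2-Lipschitz. If $C$ contains $0$ or $1$, use that point as the anchor. Otherwise fix $v\in C$, and let $r=\operatorname{dist}(\phi_c(v),\ell\mathbb Z)$. It suffices to show $r\le16D\rho$, since the nearest multiple of $\ell$ then satisfies (6). This is immediate if $\rho>\sigma$, so assume $\rho\le\sigma$.

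Choose $I=(\sigma,i)$ with $|v-i\sigma|\le\sigma/2$. The cluster lies within $3\sigma/2$ of $i\sigma$, and the rest of $X$ is at distance at least $7\sigma/2$. Hence $I\in\mathcal I$, and $\beta_I$ equals $\sigma$ on $C$ and $0$ on $X\setminus C$. Adding $t$ to $c_I$ therefore shifts $\phi_c(C)$ by $t\sigma$ and moves no other coordinate.

*First-order condition.* Put
$$\mu=\sum_{s:\,\alpha(s)\in C}b(s)\ge\frac\delta n,\qquad F=e^{-D}e^{c_I/w}.$$
As $c_I$ increases, $\psi_c(\alpha)\cdot b$ increases at a rate between $\mu\sigma/2$ and $2\mu\sigma$. The price increases at rate $F/w$. Optimality gives $F\ge w\mu\sigma/2$ unless $c_I=\lambda$, and $F\le2w\mu\sigma$ unless $c_I=0$.

By (4), the first condition excludes $c_I=0$, where $F=e^{-D}$. The second excludes $c_I=\lambda$, where $F=e^D$. So both hold, and
$$e^{1-D}\le F\le2w\mu\sigma\le1.$$
In particular $w\le c_I\le\lambda/2$, so every change of $c_I$ by at most $w$ is feasible.

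*Second-order condition.* Take the shift $\xi$ of (5) at $y=\phi_c(v)$, and add $\xi/\sigma$ to $c_I$. This is feasible because $|\xi|/\sigma\le h\le w$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the expected price increases by at most
$$F\,\frac{\mathbb E\xi^2}{\sigma^2w^2}\le\frac{2\mu hr}{w}\le\frac{\mu\lambda r}{2}.$$

By (5), the expected gain in $\chi$ at $\phi_c(v)$ is at least $\lambda r$. Every other point of $\phi_c(C)$ is within $2\rho$ of it, both before and after the shift. As $\chi-\mathrm{id}$ is $2\lambda D$-Lipschitz, the expected gain there is at least $\lambda r-8\lambda D\rho$.

A random feasible change cannot improve a maximum in expectation. Hence
$$\mu\lambda(r-8D\rho)\le\mu\lambda r/2,$$
which gives $r\le16D\rho$. ∎

**Proof of Lemma 3:** Only property 2 remains. Set $d(g)=\max_b[g\cdot b-W(b)]$, so that $V_d\le W$.

Suppose all coordinates of $b$ are at least $\delta/n$. By Lemma 4, $W(b)=g\cdot b-p(c)$ for some $g=\psi_c(\alpha)\in G$. This affine function lies below $W$ everywhere, so $d(g)\le p(c)$. Thus $V_d(b)=W(b)$.

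An arbitrary belief $b$ can be replaced by $(1-\delta)b+\delta\mathbf 1/n$. This changes each of $W$ and $V_d$ by at most $\delta$. ∎

### 4.3 Two Examples

The first example shows that the form of the bound in Theorem 3.1 is right.

**Theorem 4.1.** *Let $n\ge6$ and $\eta\le1/24$, and let $H$ be sufficiently large in terms of $n$ and $\eta$. Put $N=\lfloor\ln H/(32n^{3/2}\sqrt\eta)\rfloor$. There is a POMDP with $n$ states and a belief $b_0$ such that $V^{(k)}(b_0)\le U_\eta(b_0)-\eta$ whenever $k\le N^{n-5}/2$.*

**Proof:** Put $r=n-4$, $t=8\sqrt{r\eta}$ and $\nu=H^{-1/4}$. Let $Q$ consist of the $z\in\mathbb Z^r$ with $\sum_iz_i=0$ and $z_1,\dots,z_{r-1}\in\{1,\dots,N\}$. Then $|Q|=N^{n-5}$ and $e^{t|z_i|}\le1/\nu$.

The states are *start*, $0,1,\dots,r$, and absorbing states *good* and *bad*. The reward is $1$ in *good* and $0$ elsewhere. The actions are the elements of $Q$. The run begins at *start* and proceeds in rounds of two steps.

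- From *start*, the process emits $z\in Q$ and enters state $0$ with probability $\theta$, or state $i\ge1$ with probability $\theta e^{tz_i}$. Here $\theta$ is a normalizing constant, and $\theta|Q|\ge\nu/n$.
- Action $a$ then leads from state $0$ to *good* with probability $\nu$, and from state $i\ge1$ to *bad* with probability $\nu e^{-ta_i}/r$. Otherwise the process returns to *start*. This step emits a null observation.

Each $z$ contributes the same probability of reaching *good*. Given $z$ and $a$, the odds of *bad* to *good* are $\frac1r\sum_ie^{t(z_i-a_i)}$. This equals $1$ if $a=z$. Otherwise the exponents sum to zero and one of them is at least $t$, so the odds are at least $1+t^2/(2r)=1+32\eta$.

Consider the policy $a=z$. A round involves two perturbed steps, so *good* receives at least the fraction
$$\frac{(1-\eta)^2}{(1-\eta)^2+(1+\eta)^2}\ge\frac12-\eta$$
of the absorption probability. A round ends in absorption with probability $\Omega(H^{-1/2}/n)$, and by discounting with probability $O(1/H)$. For large $H$ this gives $U_\eta(b_0)\ge1/2-2\eta$.

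For a $k$-node controller, in every round and given any past,
$$\sum_z\Pr(a=z\mid z)\le\sum_q\sum_z\pi(z\mid q)=k\le|Q|/2.$$
Its overall odds of *bad* to *good* are therefore at least $1+16\eta$. Its value is at most $1/(2+16\eta)\le1/2-3\eta$. ∎

The second example, essentially due to Hellman and Cover (1970), shows that $U_\eta$ cannot be replaced by $V^*$. A uniform hidden bit stays fixed. Listening reports it correctly with probability $(1+\tau)/2$, and guessing it leads to *good* or *bad*.

Take $\tau$ to be a large constant times $H^{-1/2}$. A majority vote over $H/50$ readings gives $V^*\ge0.9$. An adversary with $\eta=2\tau$ can make every reading fair, so $U_{2\tau}\le1/2$. Theorem 3.2 then gives $V^{(k)}\le1/2+16k\tau$. Near-optimal closed sets for this four-state problem need $\Omega(\sqrt H)$ vectors.

## 5. A Review of Related Approaches

### 5.1 Grid-Based and Point-Based Bounds

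The grids of Lovejoy (1991) and the analysis of PBVI use a resolution of order $\epsilon/H$. Hsu, Lee and Rong (2007) replace the simplex by a cover of the reachable beliefs at a comparable resolution. Polytope approximation (Dudley, 1974) can halve the exponent. All these bounds remain powers of $H$ in the worst case. They apply to $V^*$, for which the second example shows that a power is unavoidable. Theorems 3.1 and 3.2 identify when it can be avoided.

### 5.2 Controllers and Long Horizons

Optimizing a stochastic controller of given size is NP-hard when $n$ is part of the input (Vlassis, Littman & Barber, 2012). Bounded policy iteration (Poupart & Boutilier, 2003) finds local optima, using a linear program closely related to line 5 of Table 1. Cubuktepe et al. (2021) synthesize controllers for uncertain models, with the memory size as an input. Here robustness is used to bound that size.

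For each fixed POMDP, finite memory suffices for near-optimal long-run average reward (Chatterjee, Saona & Ziliotto, 2022), but the value cannot be approximated in general (Madani, Hanks & Condon, 2003). Algorithms are known under structural assumptions, including observability (Golowich, Moitra & Rohatgi, 2022), revelation (Asadi, Chatterjee & Lurie, 2026) and posterior determinism (Fijalkow et al., 2026). Theorem 3.1 needs no such assumption.

### 5.3 Sources of the Technique

Closed sets are analogous to the self-generating sets of Abreu, Pearce and Stacchetti (1990), which Judd, Yeltekin and Conklin (2003) approximate by polytopes.

For finite stochastic games, Asadi and Chatterjee (2026) obtain short certificates by a convex rescaling of the values. Asadi, Chatterjee, Ibsen-Jensen and Totzke (2026) use bounds that are sums of few powers of two. Those arguments shorten the values of a given finite state space. Lemma 3 uses nonconvex rescalings to collapse an arbitrarily large family of vectors to a small one, and this is what produces a small game.

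## 6. Applications

### 6.1 Blind and Search Problems

Call a POMDP with initial belief $b_0$ a *search problem* if, for every reachable belief and every action, at most one possible observation leaves the state uncertain. This includes all blind POMDPs. It also includes the Tag domain of Pineau et al. (2006), once the robot's starting cell is known. The state need never be revealed, and the dynamics need not mix.

We use the following result of Brody and Verbin (2010), sharpened by Steinberger (2013).

**Coin theorem.** *Consider a read-once branching program of fixed width $W$ and length $T$. If its independent input bits change from mean $1/2$ to mean $(1+\eta)/2$, its acceptance probability changes by $O(\eta(\log T)^{O(W)})$.*

The same bound applies to admissible perturbations of a time-dependent Markov chain with $W$ states and $T$ steps. Indeed, the matrices $K_t^\pm=K_t\pm(K'_t-K_t)/\eta$ are stochastic. A fair choice between them gives $K_t$, and a choice with bias $\eta$ gives $K'_t$. Fixing all other randomness leaves a branching program.

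**Theorem 6.1.** *Fix $n$. Every search problem has a controller with $O\big((\epsilon^{-1}\log 2H)^{O(n^2)}\big)$ nodes that is $\epsilon$-optimal at $b_0$. An $\epsilon$-optimal controller can be computed in time polynomial in $\Lambda$ and $1/\epsilon$.*

**Proof:** Take a deterministic optimal policy that depends only on the belief. In a search problem, the belief is determined by its *origin* and the time elapsed since then. The origin is the most recent point-mass belief, or $b_0$ if there has been none. Use these pairs as nodes.

Let $N=\lceil H\ln(4/\epsilon)\rceil$. We reschedule the run into slots of $N$ steps. The first slot has origin $b_0$, and later slots cycle $N$ times through the $n$ point masses. When the state is revealed, the run waits for the next slot with that origin. A run that outlasts its slot, or the whole schedule, is declared lost.

Time now determines the node of an active run. So the rescheduled chain has $2n+2$ states: $n$ active, $n$ waiting, *won* and *lost*. Its length is $N(nN+1)$. Rescheduling the minimizing kernel of (2) in the same way gives an admissible perturbation of it.

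Rescheduling never increases the probability of winning. It preserves every run of at most $N$ steps, so it costs the unperturbed chain at most $\epsilon/4$. The coin theorem gives
$$U_\eta(b_0)\ge V^*(b_0)-\epsilon/4-O\big(\eta(\log(2H/\epsilon))^{O(n)}\big).$$
Choose $\eta$ to make the last term at most $\epsilon/4$. Then apply Theorems 3.1 and 3.3 with error $\epsilon/2$. ∎

### 6.2 Undiscounted Goals

Without discounting, no algorithm approximates the best probability of reaching a goal in a general POMDP (Madani et al., 2003). Because our bounds are logarithmic in $H$, we can still compete with small controllers.

**Theorem 6.2.** *Given a POMDP with an absorbing goal state, an initial belief and an integer $k$, one can compute in time $(\Lambda k/\epsilon)^{O(n)}$ a controller whose probability of reaching the goal is at least that of every deterministic $k$-node controller, minus $\epsilon$.*

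**Proof:** Give reward $1$ at the goal and $0$ elsewhere. If $T$ is the hitting time, the discounted value is $\mathbb E\gamma^T\le\Pr(T<\infty)$.

Let $p$ be the smallest positive probability in the model. Under a deterministic $k$-node controller, any configuration that can reach the goal does so within $nk$ steps with probability at least $p^{nk}$. Hence $\mathbb E[T\,\mathbf 1_{T<\infty}]\le nkp^{-nk}$, and
$$\mathbb E\gamma^T\ge\Pr(T<\infty)-nkp^{-nk}/H.$$
Take $H=\lceil3nkp^{-nk}/\epsilon\rceil$, which has polynomially many bits. Apply Corollary 3.4 with $\epsilon/3$. ∎

## 7. Discussion

**How many points.** For a bounded number of states, the size of a closed set is polynomially equivalent to the precision that its value demands, up to powers of $\log H$. A power of $H$ is needed only when every good policy can be defeated by polynomially small relative errors.

**Which points.** One list of templates serves every POMDP with the given $n$, $H$, $\eta$ and $\epsilon$. Each template selects the belief at which it most exceeds the backed-up value.

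**Limitations.** The bounds are exponential in $n$, as Theorem 4.1 requires, and the constants are too large for direct use on large domains. By Step 1 of Theorem 3.3, fully observed state variables cost only a polynomial factor. The benchmark $U_\eta$ faces errors that vary with the configuration, so it can be lower than the value guaranteed against one fixed misspecified model. We make no claim that the selection heuristics of PBVI attain our bounds.

**Open problem.** It remains open whether $V^*$ itself can be approximated in polynomial time for all POMDPs with fixed $n$ and binary $\gamma$. By the second example, such an algorithm would need a representation other than an explicit closed set of α-vectors.
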